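\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathtools,bm,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\g}{\bm{g}}
\newcommand{\sbar}{\overline{\bm{s}}}
\newcommand{\stil}{\widetilde{\bm{s}}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\err}{\mathsf{err}}
\allowdisplaybreaks

\title{A Phase Transition in the Anytime Acceleration of Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how far predetermined positive stepsizes can accelerate gradient descent at \emph{every} stopping time when the smooth convex objective grows at least like the $r$-th power of the distance to its minimizers. Let $p=\log_2(1+\sqrt2)$. For each $r>2$, the optimal anytime exponent is $\frac{2p}{r-2}\max\{1,\frac{r}{1+p}\}$. There is a phase transition at $r=1+p\approx2.272$, and no schedule is optimal on both sides of it. Moreover, the exponents of any schedule are matched or beaten, for all $r$ at once, by one member of an explicit one-parameter family modeled on \citet{ZLDC}. For strongly convex problems, we show that their exponent $0.893$ is optimal when the objective gap is compared with its initial value. The best anytime rates for the distance, the objective gap and the gradient norm are $\exp(-\Theta(T/\kappa^{\varsigma}))$ with $\varsigma\approx0.786$, $\varsigma\approx0.893$ and $\varsigma=1$, respectively, where $\kappa$ is the condition number.
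\end{abstract}

\tableofcontents

\section{Introduction}

Let $f:\mathbb{R}^d\to\mathbb{R}$ be convex and 1-smooth, with minimum value $f^*$ attained on a nonempty set $\mathcal{X}^*$. We study gradient descent (GD),
\begin{equation}
\x_{t+1}=\x_t-\alpha_t\nabla f(\x_t),\qquad t\ge1,
\end{equation}
run with a \emph{schedule}, by which we mean an infinite sequence of positive stepsizes fixed in advance. Set
\[
\rho\coloneqq1+\sqrt2,\qquad p\coloneqq\log_2\rho\approx1.272,\qquad \vartheta\coloneqq\frac{2p}{1+p}\approx1.119 .
\]

The silver schedule \citep{AP2} improves the classical $O(1/T)$ rate to $O(T^{-p})$ at special times $T$, but its long steps overshoot in between \citep{KS}. \citet{ZLDC} found a schedule with the \emph{anytime} rate $O(T^{-\vartheta})$, valid for all $T$, and this rate is now known to be optimal \citep{YL,JH}. For $1/\kappa$-strongly convex objectives, \citet{ZLDC} also obtained the anytime bound
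\begin{equation}\label{eq:ZLDC}
f(\x_T)-f^*\le O\Big(\exp\big(-\Omega(T/\kappa^{1/\vartheta})\big)\|\x_1-\x^*\|^2\Big),\qquad 1/\vartheta\approx0.893 .
\end{equation}

These two settings lie at the ends of a standard scale. We say that $f$ has \emph{growth of order $r$} if
\begin{equation}\label{eq:growth}
f(\x)-f^*\ge\nu\,\dist(\x,\mathcal{X}^*)^r\qquad\text{whenever }\dist(\x,\mathcal{X}^*)\le1 .
\end{equation}
Strong convexity gives $r=2$, and the condition fades away as $r\to\infty$. For $r>2$, a constant stepsize yields the rate $O(T^{-r/(r-2)})$; see, e.g., \citet{BNPS}. At both ends of the scale, the schedules of \citet{ZLDC} let $T$ steps do the work of $T^{\vartheta}$ constant steps. This suggests the exponent $\vartheta r/(r-2)$ in between.

\begin{itemize}
\item[] \emph{\textbf{Question:} Does $\vartheta$ mark the limit of anytime acceleration along the whole scale, and can one schedule be optimal for every $r$?}
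\end{itemize}

\paragraph{Overview of our results.}
Both answers are negative. Fix any $\nu\in(0,1/32]$. Given a schedule, let $\mathcal{E}_r(T)$ be the supremum of $f(\x_T)-f^*$ over all dimensions, all convex 1-smooth $f$ obeying \eqref{eq:growth}, and all $\x_1$ with $\dist(\x_1,\mathcal{X}^*)\le1$. The \emph{anytime exponent} of the schedule at order $r$ is
\[
\liminf_{T\to\infty}\frac{\log(1/\mathcal{E}_r(T))}{\log T}.
\]
Our main theorem describes which exponents can be achieved simultaneously.

\begin{theorem}\label{thm:main}
For $c\in[0,p]$ and $r>2$, define
\begin{equation}
q(c,r)\coloneqq\frac{2}{r-2}\cdot\frac{c(r-1)+p}{c+1}.
\end{equation}
\begin{enumerate}[label=(\alph*)]
\item For each $c\in[0,p]$ there is a schedule, depending only on $c$, such that $\mathcal{E}_r(T)=O(T^{-q(c,r)})$ for every $r>2$.
\item For each schedule there is a number $c\in[0,p]$ such that, for every $r>2$, the anytime exponent of the schedule at order $r$ is at most $q(c,r)$.
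\end{enumerate}
\end{theorem}

The second factor in $q(c,r)$ is a weighted mean of $r-1$ and $p$. It is strictly decreasing in $c$ if $r<1+p$ and strictly increasing if $r>1+p$. This gives the following consequence.

\begin{corollary}\label{cor:main}
The optimal anytime exponent at order $r$ equals
\[
\frac{2p}{r-2}\quad\text{if }2<r\le1+p,\qquad\qquad\frac{\vartheta r}{r-2}\quad\text{if }r\ge1+p .
\]
No schedule is optimal both at an order below $1+p$ and at an order above it.
\end{corollary}

Below the threshold, the suggested exponent $\vartheta r/(r-2)$ is therefore beaten. The gain has a price. A schedule that is optimal at even one $r<1+p$ must have $c=0$, so it is polynomially slower than a constant stepsize at every order above $2p\approx2.543$. The transition disappears when the stopping time is known (Remark~\ref{rem:known}). Note that part (b) is a statement about exponents, and leaves factors of $T^{o(1)}$ undetermined.

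At the strongly convex end we obtain bounds that match up to constants (Theorem~\ref{thm:sc}). The power of $\kappa$ in \eqref{eq:ZLDC} can be lowered to $1/p\approx0.786$. Alternatively, one can keep the power $1/\vartheta$ and replace $\|\x_1-\x^*\|^2$ by the smaller quantity $f(\x_1)-f^*$. For this stronger guarantee, $1/\vartheta$ is optimal.

\paragraph{Other related work.}
\citet{TFZH} proved anytime lower bounds for smooth convex functions using one-dimensional examples of overshooting, and ruled out anytime acceleration of the squared gradient norm relative to the initial gap. \citet{MC} introduced hard functions that open a new coordinate at selected steps. \citet{JCY} built such functions as chains of two-variable terms, and \citet{YL} reached the exponents $p$ and $\vartheta$ by bending the trajectory within each term. \citet{LY} adapted this to strongly convex functions at a fixed horizon, and \citet{JH} removed the subpolynomial losses. These papers are the closest to ours, and our hard instance uses their chain and bending ideas. Their results do not cover growth of order $r>2$ or anytime linear rates.

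Our schedules rely on the concatenation theory of \citet{ZJ} and \citet{GSW}, as developed by \citet{ZLDC}. Under \eqref{eq:growth}, \citet{Gri} obtained constant-factor gains from long steps. Restarted momentum methods can adapt to an unknown $r$ at logarithmic cost \citep{RA}, in contrast with Corollary~\ref{cor:main}.

\paragraph{Paper organization.}
Section~\ref{sec:pre} collects facts about silver stepsizes. Section~\ref{sec:analysis} constructs the schedules and the hard instances and proves Theorem~\ref{thm:main}. Section~\ref{sec:sc} treats strongly convex problems. Two proofs are deferred to the appendix.

\paragraph{Notation.}
We write $\g_t=\nabla f(\x_t)$ and $u_+=\max\{u,0\}$. The norm is Euclidean, $x^{(i)}$ is the $i$-th coordinate of $\x$, and $\x^*$ is any minimizer. With $\sigma\coloneqq r/(r-2)$, one has
\begin{equation}\label{eq:q}
q(c,r)=\frac{(c+p)(\sigma+1)-2p}{c+1}\qquad\text{and}\qquad q(p,r)=\vartheta\sigma .
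\end{equation}
Constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ may depend on fixed parameters such as $r$ and $\nu$, but not on the time, the dimension or $\kappa$.

\section{Preliminaries}\label{sec:pre}

\paragraph{Basic inequalities.}
Every convex 1-smooth $f$ satisfies \citep[Section 2.1]{Nes}
\begin{equation}\label{eq:interp}
f(\x)\ge f(\y)+\langle\nabla f(\y),\x-\y\rangle+\tfrac12\|\nabla f(\x)-\nabla f(\y)\|^2,
\end{equation}
as well as
\begin{equation}\label{eq:compare}
\|\nabla f(\x)\|^2\le2\big(f(\x)-f^*\big)\le\|\x-\x^*\|^2 .
\end{equation}
Convexity gives $f(\x)-f^*\le\|\nabla f(\x)\|\dist(\x,\mathcal{X}^*)$. Hence \eqref{eq:growth} implies the \L ojasiewicz inequality
\begin{equation}\label{eq:loj}
\|\nabla f(\x)\|^2\ge\nu^{2/r}\big(f(\x)-f^*\big)^{1+1/\sigma}\qquad\text{whenever }\dist(\x,\mathcal{X}^*)\le1 .
\end{equation}
\emph{Rescaling by $R>0$} means replacing $(f,\x_1)$ with $(R^2f(\cdot/R),R\x_1)$. This preserves the smoothness and strong convexity constants, and multiplies all iterates and gradients by $R$.

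\paragraph{Silver stepsizes.}
Let $\sbar_0$ be empty and $\sbar_{j+1}=[\sbar_j,\,1+\rho^{j-1},\,\sbar_j]$. The sequence $\sbar_j$ has length $2^j-1$ and sum $\rho^j-1$. The next statement is Lemma~8 of \citet{ZLDC}, applied to $\sbar_j$ through their Lemma~6, after completing a square.

\begin{lemma}[\citealp{ZLDC}]\label{lem:silver}
Suppose that GD with stepsizes $\sbar_j$ moves $\x$ to $\x'$, and let $A=\rho^j-1$. For any point $\y$, with $\y^+\coloneqq\y-\nabla f(\y)$,
\[
2A\Big(f(\x')-f(\y)+\tfrac12\|\nabla f(\y)\|^2\Big)+A(A+1)\|\nabla f(\x')\|^2+\|\x'-\y^+\|^2\le\|\x-\y^+\|^2 .
\]
\end{lemma}

\paragraph{Silver blocks.}
For $j\ge1$, the \emph{block} of order $j$ is $\stil_j\coloneqq[1,\sbar_j]$, which has length $2^j$. The following variant of Lemmas~9 and~10 of \citet{ZLDC} is proved in Appendix~\ref{app:block}.

\begin{lemma}\label{lem:block}
Suppose that GD with stepsizes $\stil_j$ moves $\y$ to $\y'$, and let $\bm z$ be any iterate along the way. Then
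\begin{align}
\|\nabla f(\y')\|&\le\|\nabla f(\y)\|, & f(\y')&\le f(\y)-\tfrac12\rho^j\|\nabla f(\y')\|^2,\label{eq:block-end}\\
\|\bm z-\x^*\|&\le\|\y-\x^*\|, & f(\bm z)&\le f(\y)+12\rho^{2j}\|\nabla f(\y)\|^2 .\label{eq:block-mid}
\end{align}
\end{lemma}

\section{Analysis}\label{sec:analysis}

\subsection{Construction of the stepsize schedules}\label{sec:const}

Fix $c\in[0,p]$. The schedule $\widehat{\bm s}^{(c)}$ consists of stages $j=1,2,\dots$, where stage $j$ repeats the block $\stil_j$ exactly $\lceil2^{cj}\rceil$ times. This is the repetition pattern of \citet{ZLDC}, who take $c=p$, with unit steps in place of their join steps. When $c=0$, each block is used once.

Let $\Delta_j$ and $G_j$ be the objective gap and the gradient norm at the start of stage $j$, and put $S_j\coloneqq2^{(c+p)j}$. By \eqref{eq:block-end}, each block in stage $j$ lowers $f$ by at least $\rho^jG_{j+1}^2/2$. Together with \eqref{eq:block-mid}, this gives
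\begin{equation}\label{eq:stage}
\Delta_{j+1}\le\Delta_j,\qquad G_{j+1}^2\le\frac{2\Delta_j}{S_j},\qquad f(\x_t)-f^*\le\Delta_j+12\rho^{2j}G_j^2\quad\text{throughout stage }j .
\end{equation}

\subsection{High-level ideas}

\paragraph{Longer steps can overshoot less.}
In $T$ iterations, blocks whose largest step is about $H$ accumulate an aggregate stepsize $A\approx TH^{1-1/p}$. This brings the gap down to about $A^{-\sigma}$ and the squared gradient norm to about $A^{-\sigma-1}$. The next step of size $H$ may then raise the gap to
\[
A^{-\sigma}+H^2A^{-\sigma-1}.
\]
The choice $c=p$ balances the two terms. However, for fixed $T$ the second term is proportional to $H^{2-(\sigma+1)(1-1/p)}$, and this power is negative exactly when $r<1+p$. In that range both terms favor the largest feasible value $H\approx T^p$, which corresponds to $c=0$.

\paragraph{Handling unstable schedules.}
A schedule may have a far larger aggregate stepsize than $TH^{1-1/p}$. In the plain convex setting, such a schedule is ruled out by a function on which it amplifies the initial error. That is not enough here, because \eqref{eq:growth} allows a function to be flat only in a small ball, where amplification may be harmless. We therefore need, for every schedule, an instance with two properties. Its condition number should be not much larger than $TH^{1-1/p}$, and it should be steep outside a ball whose radius is comparable to the \emph{final} distance to the minimizer. We obtain it by cutting time into pieces in an optimal way and passing the error to a new coordinate at each cut. Optimality of the cuts forces the last coordinate to dominate all earlier ones.

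\subsection{Key lemmas}

Throughout this subsection, fix $P\in(p,2)$ and set $\gamma\coloneqq4^{P-p}>1$. Choose $\epsilon\in(0,1/4]$ such that
\begin{equation}\label{eq:eps}
\gamma(1-\epsilon)\ge(1+\epsilon)(1+3\epsilon).
\end{equation}

The first lemma selects the cuts. Consider steps $h_1,\dots,h_{n-1}\ge0$ and weights $w_1,\dots,w_n>0$. The \emph{mass} of an interval $I\subseteq\{1,\dots,n\}$ is
\[
M(I)\coloneqq\sum_{t\in I}w_t+\sum_{t\in I,\ t<\max I}h_t .
\]
A partition of $I$ into consecutive intervals $I_1,\dots,I_k$ has \emph{cut steps} $b_i=h_{\max I_i}$ for $i<k$, and \emph{cost}
\[
\prod_{i\le k}M(I_i)\,\prod_{i<k}\frac{\gamma}{b_i}\in(0,\infty].
\]
Let $W(I)$ be the least cost of a partition of $I$.

\begin{lemma}\label{lem:partition}
Let $a\ge1$, $H\ge\max\{1,h_1,\dots,h_{n-1}\}$ and $B\ge n\min\{H,n^P\}^{1-1/P}$. Take $w_1=w_n=aB$ and $w_t=a$ for $1<t<n$. Then $W(I)\le C_1B$ for every interval $I$, where $C_1$ depends only on $a$ and $P$.
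\end{lemma}

The proof is in Appendix~\ref{app:partition}. The second lemma passes the error from one coordinate to the next. The off-center circular arc in its proof is the idea of \citet{YL}, and \citet{LY} give another strongly convex version of it.

\begin{lemma}\label{lem:link}
There is $D\ge2$, depending only on $\epsilon$, such that the following holds with $a\coloneqq24D/\epsilon^2$. Let $X,h_1,\dots,h_\ell>0$, and suppose that
\[
\max\Big\{a,\sum_{t<\ell}h_t\Big\}\le m\le\frac{\epsilon\kappa}{8},\qquad\lambda\coloneqq\frac{X}{(1+3\epsilon)m}.
\]
Then there is a convex $\frac14$-smooth function $\Phi:\mathbb{R}^2\to[0,\infty)$ with $\|\nabla\Phi\|\le\lambda$ such that:
\begin{enumerate}[label=(\roman*)]
\item $\Phi(y,z)=0$, and hence $\nabla\Phi(y,z)=\bm0$, if $y\le\epsilon X/4$ and $z\ge0$;
\item $\partial_z\Phi(y,z)=0$ if $z\ge D\lambda$;
\item GD on $\Phi(y,z)+\frac{y^2+z^2}{2\kappa}$ with stepsizes $4h_1,\dots,4h_\ell$, started at $(y_1,z_1)=(X,0)$, satisfies
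\[
\epsilon X/2\le y_t\le X\ \text{ and }\ 0\le z_t\le D\lambda\quad\text{for }t\le\ell,\qquad z_{\ell+1}\ge(1-\epsilon)h_\ell\lambda .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
By rescaling, assume $\lambda=1$. Define the compact convex set
\[
\mathcal{K}\coloneqq\big\{(\xi,\zeta):\ 0\le\epsilon\zeta\le\xi,\ \ \xi^2+(\zeta+\epsilon)^2\le(1+\epsilon)^2+\epsilon^2\big\}\subseteq[0,1+\epsilon]\times[0,1].
\]
Its boundary consists of the segments from the origin to $(1+\epsilon,0)$ and to $(\epsilon,1)$, and an arc centered at $(0,-\epsilon)$. The function $\psi(\bm w)\coloneqq\max_{\bm z\in\mathcal{K}}\{\langle\bm z,\bm w\rangle-\frac12\|\bm z\|^2\}$ is nonnegative, convex and 1-smooth, and $\nabla\psi$ is the projection onto $\mathcal{K}$. Write $(\xi,\zeta)=\nabla\psi(u,v)$. We need three facts.
\begin{enumerate}[label=(F\arabic*)]
\item If $u\le0$ and $\epsilon u+v\le0$, then $\psi(u,v)=0$, because $\mathcal{K}$ lies in the cone spanned by $(1,0)$ and $(\epsilon,1)$.
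\item If $v\le0$, then $\zeta=0$, because otherwise $(\xi,0)\in\mathcal{K}$ would be closer to $(u,v)$.
\item Let $u\ge2$, $\varphi=(v+\epsilon)/u$, $\varphi_{\min}=\epsilon/(1+\epsilon)$ and $\varphi_{\max}=1/\varphi_{\min}$. The projection is $(1+\epsilon,0)$ if $\varphi\le\varphi_{\min}$, and $(\epsilon,1)$ if $\varphi\ge\varphi_{\max}$. In between, it is the point of the arc with $\zeta+\epsilon=\varphi\xi$. Thus $\zeta=0$ if $\varphi\le\varphi_{\min}$, and $\varphi\xi-\zeta\ge\epsilon$ otherwise.
\end{enumerate}

\emph{Placing the function.} Take $\Phi(y,z)=\frac14\psi(y-\bar y,\bar z-z)$, with offsets $\bar y,\bar z$ to be chosen. Let $\delta=4/\kappa$, $(u_t,v_t)=(y_t-\bar y,\bar z-z_t)$ and $(\xi_t,\zeta_t)=\nabla\psi(u_t,v_t)$. The iteration in (iii) reads
\begin{equation}\label{eq:local}
y_{t+1}=y_t-h_t(\xi_t+\delta y_t),\qquad z_{t+1}=(1-\delta h_t)z_t+h_t\zeta_t .
\end{equation}
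Our assumptions give $\delta X\le\epsilon$, and $\delta h_t\le1$ for $t<\ell$. Whatever the offsets are, induction shows that for $t\le\ell$,
\begin{equation}\label{eq:apriori}
X\ge y_t\ge X-(1+2\epsilon)\sum_{t'<t}h_{t'}\ge\epsilon m\ge\frac{\epsilon X}{2},\qquad0\le z_t\le\sum_{t'<t}h_{t'}\zeta_{t'} .
\end{equation}
Let $v^\circ=2\varphi_{\max}-\epsilon$. The map $(\bar y,\bar z)\mapsto(y_\ell-2,\,z_\ell+v^\circ)$ is continuous and bounded, so Brouwer's theorem gives a fixed point. Use it as the pair of offsets. Then $(u_\ell,v_\ell)=(2,v^\circ)$, so $\zeta_\ell=1$. Also $u_t\ge2$ for all $t\le\ell$, since $y_t$ is decreasing.

\emph{Bounding $z_t$.} Put $\varphi_t=(v_t+\epsilon)/u_t$, so that $\varphi_\ell=\varphi_{\max}$. Let $t_0$ be the first index with $\varphi_t>\varphi_{\min}$. By (F3), $\zeta_t=0$ for $t<t_0$. If $t<\ell$ and $\varphi_t>\varphi_{\min}$, then \eqref{eq:local} and (F3) give
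\[
\varphi_{t+1}-\varphi_t=\frac{h_t\big(\varphi_t\xi_t-\zeta_t+\delta\varphi_ty_t+\delta z_t\big)}{u_{t+1}}\ge\frac{\epsilon h_t}{u_{t+1}} .
\]
So this inequality holds for all $t_0\le t<\ell$, and $\sum_{t_0\le t<\ell}h_t/u_{t+1}\le L\coloneqq\varphi_{\max}/\epsilon$. Since $u_t\le u_{t+1}(1+2h_t/u_{t+1})$, we get $u_t\le2e^{2L}$ for $t_0\le t\le\ell$. Therefore
\[
\sum_{t<\ell}h_t\zeta_t\le\sum_{t_0\le t<\ell}h_t\le2Le^{2L}.
\]
With $D\coloneqq2Le^{2L}+v^\circ$, it follows that $z_t\le D$ for $t\le\ell$ and $0<\bar z\le D$.

\emph{Conclusion.} Property (ii) follows from (F2). Since $X\ge a$, we have
\[
\bar y-\bar z/\epsilon\ge\epsilon X/2-2-D/\epsilon\ge\epsilon X/4,
\]
so (F1) gives (i). Finally, $z_{\ell+1}=z_\ell+h_\ell(1-\delta z_\ell)\ge(1-\epsilon)h_\ell$, because $\delta D\le\delta X\le\epsilon$. Together with \eqref{eq:apriori}, this proves (iii).
\end{proof}

Combining the two lemmas gives the hard instance. No stability or convergence assumption is made on the stepsizes.

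\begin{lemma}\label{lem:hard}
There is $C_P\ge1$, depending only on $P$, with the following property. Let $\alpha_1,\dots,\alpha_n>0$, and suppose that
\begin{equation}\label{eq:kappa}
H\ge\max\{1,\alpha_1,\dots,\alpha_{n-1}\},\qquad\kappa\ge C_P\,n\min\{H,n^P\}^{1-1/P}.
\end{equation}
Then there are a 1-smooth, $1/\kappa$-strongly convex $f$ and a starting point $\x_1$ such that
\begin{gather}
f(\bm0)=0,\qquad f(\x)\ge\frac{\|\x\|^2}{2\kappa}+\frac18\big(\|\x\|-1\big)_+^2\quad\text{for all }\x,\label{eq:hard-growth}\\
\|\x_1\|\le1,\qquad\|\g_1\|\le\frac{C_P}{\kappa},\qquad\|\x_n\|\ge\frac1{C_P},\qquad\|\g_{n+1}\|\ge\frac{\alpha_n}{C_P\kappa}\ \text{ if }\alpha_n\ge C_P .\label{eq:hard-traj}
\end{gather}
\end{lemma}

\begin{proof}
\emph{Choosing the cuts.} Take $D$ and $a$ from Lemma~\ref{lem:link}, and then $C_1$ from Lemma~\ref{lem:partition}. Set $h_t=\alpha_t/4$ and $B=\epsilon\kappa/(8C_1)$. Lemma~\ref{lem:partition} applies as soon as $C_P\ge8C_1/\epsilon$. Let $I_1,\dots,I_k$ be a least-cost partition of $\{1,\dots,n\}$, with masses $m_i$ and cut steps $b_i$.

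The cost is multiplicative, so any run of consecutive pieces is a least-cost partition of its union. Applying this to single pieces and to final runs gives
\begin{equation}\label{eq:bellman}
a\le m_i\le C_1B=\frac{\epsilon\kappa}8,\qquad\prod_{l=i}^{k-1}\frac{\gamma m_l}{b_l}\le\frac{C_1B}{m_k}\le C_1,
\end{equation}
where we used $m_k\ge w_n\ge B$. Applying it to adjacent pairs gives $\gamma m_im_{i+1}\le b_i(m_i+m_{i+1}+b_i)$. As $m_i,m_{i+1}\ge a$, this forces $b_i\ge a/3$.

\emph{Building the function.} Set $X_1=1$. For $i=1,\dots,k$, apply Lemma~\ref{lem:link} with $X=X_i$, $m=m_i$ and the steps $(h_t)_{t\in I_i}$. Call the resulting function and scale $\Phi_i$ and $\lambda_i$, and let $X_{i+1}$ be the final value of $z$. For $i<k$, property (iii), the bound $b_i\ge a/3$ and \eqref{eq:eps} yield
\begin{equation}\label{eq:transfer}
D\lambda_i\le\frac{\epsilon X_{i+1}}4,\qquad X_{i+1}\ge(1+\epsilon)\frac{b_i}{\gamma m_i}X_i .
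\end{equation}
Put $R_i=X_i$ for $i\le k$ and $R_{k+1}=D\lambda_k$. On $\mathbb{R}^{k+1}$, define
\begin{equation}\label{eq:f}
f(\x)=\frac{\|\x\|^2}{2\kappa}+\sum_{i=1}^k\Phi_i\big(x^{(i)},x^{(i+1)}\big)+\frac18\sum_{i=1}^{k+1}\big(|x^{(i)}|-R_i\big)_+^2,\qquad\x_1=(X_1,0,\dots,0).
\end{equation}
All terms are convex, nonnegative and zero at the origin. Each coordinate occurs in at most two of the $\Phi_i$, so the smoothness constant is at most $\frac1\kappa+\frac12+\frac14\le1$.

\emph{Following the trajectory.} We claim that for $t\in I_i$, the pair $(x_t^{(i)},x_t^{(i+1)})$ follows the trajectory in Lemma~\ref{lem:link}(iii) for $\Phi_i$, and all later coordinates are zero. This is true at $t=1$. If it holds at some $t\in I_i$, then \eqref{eq:transfer} shows the following.
\begin{itemize}
\item If $i>1$, then $x_t^{(i)}\ge\epsilon X_i/2\ge D\lambda_{i-1}$. By (ii), $\Phi_{i-1}$ does not affect coordinate $i$, whatever the value of $x_t^{(i-1)}$.
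\item If $i<k$, then $x_t^{(i+1)}\le D\lambda_i\le\epsilon X_{i+1}/4$. By (i), every $\Phi_l$ with $l>i$ has zero gradient.
\item We have $|x_t^{(l)}|\le R_l$ for all $l\ge i$, so the last sum in \eqref{eq:f} does not affect these coordinates.
\end{itemize}
Thus step $t$ updates coordinates $i$ and $i+1$ as in (iii), and leaves the later ones at zero. If $t=\max I_i$, it produces $x_{t+1}^{(i+1)}=X_{i+1}$, which is the starting state for the next piece. The claim follows by induction.

\emph{Reading off the bounds.} The claim gives $\|\x_n\|\ge\epsilon X_k/2$ and $x_{n+1}^{(k+1)}\ge\alpha_n\lambda_k/8$. If $\alpha_n\ge16D$, this coordinate exceeds $R_{k+1}$ by at least $\alpha_n\lambda_k/16$. Using (ii) and $\lambda_k\ge X_k/\kappa$, the last partial derivative of $f$ then shows that
\[
\|\g_{n+1}\|\ge\frac{\alpha_n\lambda_k}{64}\ge\frac{\alpha_nX_k}{64\kappa}.
\]
Since $m_1\ge B$, we also have $\|\g_1\|\le X_1/\kappa+\lambda_1\le(1+8C_1/\epsilon)X_1/\kappa$.

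By \eqref{eq:bellman} and \eqref{eq:transfer}, $X_i\le C_1(1+\epsilon)^{i-k}X_k$ for $i\le k$. Moreover $R_{k+1}\le X_k$. Hence $R\coloneqq\sum_iR_i$ satisfies
\[
X_1\le R\le(1+2C_1/\epsilon)X_k .
\]
The last sum in \eqref{eq:f} is the squared distance to a box contained in the ball of radius $R$, so it is at least $(\|\x\|-R)_+^2$. Rescaling by $1/R$ and taking $C_P$ large enough proves \eqref{eq:hard-growth} and \eqref{eq:hard-traj}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{Part (a).}
Run $\widehat{\bm s}^{(c)}$. By \eqref{eq:block-mid}, all iterates stay within distance 1 of $\mathcal{X}^*$. Hence \eqref{eq:loj} and \eqref{eq:stage} give
\[
\nu^{2/r}\Delta_{j+1}^{1+1/\sigma}\le G_{j+1}^2\le2\Delta_j/S_j .
\]
In terms of $E_j\coloneqq\Delta_jS_j^{\sigma}$, this says that $E_{j+1}^{1+1/\sigma}\le CE_j$, where $C=2\nu^{-2/r}S_1^{\sigma+1}$. By induction, $E_j\le\max\{E_1,C^\sigma\}$ for all $j$. Since $\Delta_1\le1/2$ and $G_1\le1$, we obtain
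\begin{equation}\label{eq:stage-rate}
\Delta_j=O(S_j^{-\sigma}),\qquad G_j^2=O(S_j^{-\sigma-1}).
\end{equation}
The assumption $c\le p$ gives $S_j\le\rho^{2j}$. By \eqref{eq:stage} and \eqref{eq:q}, every iterate $\x_T$ in stage $j$ therefore obeys
\[
f(\x_T)-f^*=O\big(\rho^{2j}S_j^{-\sigma-1}\big)=O\big(2^{-j(c+1)q(c,r)}\big).
\]
The first $j$ stages contain $O(2^{(c+1)j})$ steps, so this is $O(T^{-q(c,r)})$.

\paragraph{Part (b).}
Given a schedule, let
\[
\omega\coloneqq\limsup_{n\to\infty}\frac{\log\alpha_n}{\log n}\in[-\infty,\infty],\qquad
\bar\omega\coloneqq\min\Big\{p,\max\Big\{\omega,\frac p{1+p}\Big\}\Big\},\qquad c\coloneqq\frac p{\bar\omega}-1 .
\]
Then $c\in[0,p]$, and $c$ does not depend on $r$. Fix $P\in(p,2)$, and set
\[
\kappa=C_P\,n^{e_P},\qquad e_P\coloneqq1+(\bar\omega+P-p)(1-1/P).
\]
Condition \eqref{eq:kappa} holds for all large $n$. Indeed, if $\omega\le p$, then $\omega\le\bar\omega$ and we may take $H=n^{\bar\omega+P-p}$. If $\omega>p$, then $e_P=P$ and $H$ may be arbitrarily large.

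Take the instance of Lemma~\ref{lem:hard} and rescale it by $R=\frac12\kappa^{-1/(r-2)}\le1$. We check \eqref{eq:growth} using \eqref{eq:hard-growth}. If $\|\x\|\le2R$, then $f(\x)\ge\|\x\|^2/(2\kappa)\ge\|\x\|^r/2$. If $2R\le\|\x\|\le1$, then $f(\x)\ge(\|\x\|-R)^2/8\ge\|\x\|^r/32$. So the instance is admissible. As $R^2=\kappa^{1-\sigma}/4$, the bounds \eqref{eq:hard-growth}, \eqref{eq:hard-traj} and \eqref{eq:compare} yield
\begin{equation}\label{eq:two}
\mathcal{E}_r(n)=\Omega(\kappa^{-\sigma}),\qquad\qquad\mathcal{E}_r(n+1)=\Omega(\alpha_n^2\kappa^{-\sigma-1})\quad\text{if }\alpha_n\ge C_P .
\end{equation}
Note that $e_P\to(c+p)/(c+1)$ as $P\downarrow p$. There are two cases.
\begin{itemize}
\item \emph{Case 1: $\omega\le p/(1+p)$.} Here $c=p$. By the first bound in \eqref{eq:two}, the anytime exponent is at most $\sigma e_P$. This tends to $\vartheta\sigma=q(p,r)$.
\item \emph{Case 2: $\omega>p/(1+p)$.} Here $\omega\ge\bar\omega>0$, so $\alpha_n\ge n^{\bar\omega-o(1)}$ along a subsequence. By the second bound in \eqref{eq:two}, the anytime exponent is at most $(\sigma+1)e_P-2\bar\omega$. By \eqref{eq:q}, this tends to $q(c,r)$.
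\end{itemize}
Letting $P\downarrow p$ completes the proof.\qed

\begin{remark}\label{rem:known}
If $T$ is known in advance, the optimal exponent is $pr/(r-2)$ for all $r>2$. For the upper bound, run as many complete stages of $\widehat{\bm s}^{(0)}$ as fit, finish with unit steps, and use \eqref{eq:stage-rate}. For the lower bound, the first estimate in \eqref{eq:two} holds for arbitrary positive stepsizes with $n=T$ and $\kappa=C_PT^P$.
\end{remark}

\section{Extension to strongly convex problems}\label{sec:sc}

Now let $f$ be 1-smooth and $1/\kappa$-strongly convex with $\kappa\ge2$, and allow the schedule to depend on $\kappa$. Consider the three error measures
\[
\err_0(\x)=\|\x-\x^*\|^2,\qquad\err_1(\x)=f(\x)-f^*,\qquad\err_2(\x)=\|\nabla f(\x)\|^2 .
\]
They satisfy $\err_2\le2\,\err_1\le\err_0\le\kappa^2\err_2$. At a fixed horizon and high accuracy, all three have iteration complexity $\Theta(\kappa^{1/p}\log(1/\varepsilon))$ \citep{AP1,JH}. They separate once we ask for the anytime guarantee
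\begin{equation}\label{eq:anytime}
\err_i(\x_{T+1})\le Ke^{-T/\tau}\,\err_i(\x_1)\qquad\text{for all }T\ge0,\text{ all such }f\text{ in any dimension, and all }\x_1 .
\end{equation}

\begin{theorem}\label{thm:sc}
Let $\varsigma_0=1/p$, $\varsigma_1=1/\vartheta$ and $\varsigma_2=1$, and fix $i\in\{0,1,2\}$.
\begin{enumerate}[label=(\alph*)]
\item Some schedule satisfies \eqref{eq:anytime} with a numerical constant $K$ and $\tau=O(\kappa^{\varsigma_i})$.
\item For every $K\ge1$ there is $c_K>0$ such that, for all sufficiently large $\kappa$, every schedule satisfying \eqref{eq:anytime} with $\tau>0$ has $\tau\ge c_K\kappa^{\varsigma_i}$.
\end{enumerate}
\end{theorem}

For $i=0$, the theorem only adds control of the intermediate iterates to the results just cited. The new lower bounds are those for $i=1,2$. To make them sharp up to constants, we use the following count of long steps.

\begin{lemma}[{\citealp[Theorem 2.2]{JH}}]\label{lem:JH}
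There is a numerical constant $C$ with the following property. Let $\kappa>1$. Suppose that for the stepsizes $\alpha_1,\dots,\alpha_n$, the supremum of $\err_0(\x_{n+1})/\err_0(\x_1)$ over all dimensions, all 1-smooth $1/\kappa$-strongly convex $f$ and all $\x_1\ne\x^*$ is less than $1$. Then
\[
\#\{t\le n:\alpha_t\ge u\}\le Cnu^{-1/p}\qquad\text{for all }0<u\le\kappa .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:sc}]
\emph{Part (a).} It suffices to find $O(\kappa^{\varsigma_i})$ steps that halve $\err_i$ and never raise it above a constant multiple of its initial value. These steps can then be repeated periodically.
\begin{itemize}
\item For $i=0$, use $\stil_j$, where $j$ is the least integer with $\rho^j-1\ge\kappa$. Its length is $O(\kappa^{1/p})$. Lemma~\ref{lem:silver} with $\y=\x^*$ and strong convexity show that it halves $\err_0$, and \eqref{eq:block-mid} controls the intermediate iterates.
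\item For $i=1$, use stages $1,\dots,J$ of $\widehat{\bm s}^{(p)}$, where $J$ is the least integer with $\rho^{2J}\ge2\kappa$. Their total length is $O(2^{(1+p)J})=O(\kappa^{1/\vartheta})$. By \eqref{eq:compare} and \eqref{eq:stage}, $G_j^2\le2\Delta_1\rho^{-2(j-1)}$ for all $j\ge1$. Hence the gap never exceeds $(1+24\rho^2)\Delta_1$. Strong convexity gives $\Delta_{J+1}\le\kappa G_{J+1}^2/2\le\Delta_1/2$.
\item For $i=2$, use $\lceil\kappa\rceil$ unit steps, each of which satisfies $\|\g_{t+1}\|\le(1-1/\kappa)\|\g_t\|$.
\end{itemize}

\emph{Part (b).} Let $n=\lceil\tau\log(4K)\rceil$. The first $n$ steps divide $\err_i$ by at least 4 from any starting point. Since the three measures are comparable, sufficiently many repetitions of these steps satisfy the hypothesis of Lemma~\ref{lem:JH}. Repetition multiplies both sides of its conclusion by the same number, so the conclusion holds for $\alpha_1,\dots,\alpha_n$.

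On the quadratic $x^2/(2\kappa)$, we must have $\prod_{t\le n}|1-\alpha_t/\kappa|\le1/2$. Thus there is a first index $n_0\le n$ with $\sum_{t\le n_0}\alpha_t\ge\kappa/2$. We claim that
\begin{equation}\label{eq:cap}
\alpha_t\le H\coloneqq12\sqrt K\,\kappa^{1-i/2}\qquad\text{for all }t\le n_0 .
\end{equation}
The argument adapts the overshooting examples of \citet{KS} and \citet{TFZH}. Fix $t\le n_0$ with $\alpha_t\ge4$, let $z=\prod_{t'<t}(1-\alpha_{t'}/\kappa)\in[1/2,1]$, and consider
\[
f(x)=\frac{x^2}{2\kappa}+\frac14(z-x)_+^2,\qquad x_1=1 .
\]
The minimizer lies in $[0,1]$ and $f^*\ge0$, so $\err_i(x_1)\le\kappa^{-i}$. The iterates decrease to $x_t=z$ without meeting the second term. The next step gives
\[
f'(x_{t+1})\le\Big(1-\frac{\alpha_t}2\Big)\frac z\kappa\le-\frac{\alpha_t}{8\kappa}.
\]
By \eqref{eq:compare} and \eqref{eq:anytime}, $\alpha_t^2/(128\kappa^2)\le K\kappa^{-i}$, which proves \eqref{eq:cap}. Combining it with the count of long steps, we obtain
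\[
\frac\kappa2\le\sum_{t\le n_0}\min\{\alpha_t,\kappa\}\le\int_0^{\min\{H,\kappa\}}Cnu^{-1/p}\,\mathrm{d}u\le\frac{Cn}{1-1/p}H^{1-1/p}.
\]
Since $1-(1-i/2)(1-1/p)=\varsigma_i$, this says that $n=\Omega(\kappa^{\varsigma_i})$, with a constant depending only on $K$. The bound on $\tau$ follows for large $\kappa$.
\end{proof}

\begin{remark}
The exponents in part (b) can also be obtained without Lemma~\ref{lem:JH}. The instance of Lemma~\ref{lem:hard} has $\err_i(\x_1)\le C_P^2\kappa^{-i}$ and $\err_i(\x_n)\ge\kappa^{-i}/(2C_P^2)$. Set $H=2C_P^2\sqrt K\kappa^{1-i/2}$ and $n_*=\lfloor\kappa/(C_PH^{1-1/P})\rfloor$. By induction, \eqref{eq:hard-traj} and \eqref{eq:anytime} force $\alpha_n\le H$ for all $n\le n_*$. Taking $n=n_*$ then gives $e^{(n_*-1)/\tau}\le2KC_P^4$. Letting $P\downarrow p$ yields $\tau\ge\kappa^{\varsigma_i-o(1)}$.
\end{remark}

\begin{thebibliography}{99}
\bibitem[Altschuler and Parrilo(2023a)]{AP1} Altschuler, J.~M. and Parrilo, P.~A. (2023a). Acceleration by stepsize hedging I: Multi-step descent and the silver stepsize schedule. arXiv:2309.07879.
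\bibitem[Altschuler and Parrilo(2023b)]{AP2} Altschuler, J.~M. and Parrilo, P.~A. (2023b). Acceleration by stepsize hedging II: Silver stepsize schedule for smooth convex optimization. arXiv:2309.16530.
\bibitem[Bolte et~al.(2017)]{BNPS} Bolte, J., Nguyen, T.~P., Peypouquet, J., and Suter, B.~W. (2017). From error bounds to the complexity of first-order descent methods for convex functions. \emph{Mathematical Programming}, 165.
\bibitem[Grimmer(2024)]{Gri} Grimmer, B. (2024). Provably faster gradient descent via long steps. \emph{SIAM Journal on Optimization}, 34. arXiv:2307.06324.
\bibitem[Grimmer et~al.(2024)]{GSW} Grimmer, B., Shu, K., and Wang, A.~L. (2024). Composing optimized stepsize schedules for gradient descent. arXiv:2410.16249.
\bibitem[Jeong and Hong(2026)]{JH} Jeong, Y. and Hong, Y. (2026). Silver rate is sharp for gradient descent. arXiv:2611.30100.
\bibitem[Jung et~al.(2026)]{JCY} Jung, M., Cho, H., and Yun, C. (2026). Stronger lower bounds for (non-)anytime acceleration of gradient descent. arXiv:2609.04032.
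\bibitem[Kornowski and Shamir(2024)]{KS} Kornowski, G. and Shamir, O. (2024). Open problem: Anytime convergence rate of gradient descent. \emph{Conference on Learning Theory}.
\bibitem[Liu and Ye(2026)]{LY} Liu, K. and Ye, Y. (2026). Silver rate is (almost) optimal for gradient descent: The strongly convex case. arXiv:2609.26873.
\bibitem[Ma and Chen(2026)]{MC} Ma, J. and Chen, Y. (2026). A lower bound for stepsize-based acceleration of gradient descent. arXiv:2608.10418.
\bibitem[Nesterov(2018)]{Nes} Nesterov, Y. (2018). \emph{Lectures on Convex Optimization}. Springer.
\bibitem[Roulet and d'Aspremont(2020)]{RA} Roulet, V. and d'Aspremont, A. (2020). Sharpness, restart, and acceleration. \emph{SIAM Journal on Optimization}, 30.
\bibitem[Tsai et~al.(2026)]{TFZH} Tsai, C.-E., Fatkhullin, I., Zhang, L., and He, N. (2026). Lower bounds for anytime acceleration of gradient descent. arXiv:2607.02053.
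\bibitem[Ye and Liu(2026)]{YL} Ye, Y. and Liu, K. (2026). Silver rate is (almost) optimal for gradient descent. arXiv:2609.09152.
\bibitem[Zhang and Jiang(2024)]{ZJ} Zhang, Z. and Jiang, R. (2024). Accelerated gradient descent by concatenation of stepsize schedules. arXiv:2410.12395.
\bibitem[Zhang et~al.(2024)]{ZLDC} Zhang, Z., Lee, J.~D., Du, S.~S., and Chen, Y. (2024). Anytime acceleration of gradient descent. arXiv:2411.17668, version of December 2024.
\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:partition}}\label{app:partition}

Bounds of the kind proved in Step~2, and the idea of passing to steps that maximize the least cost, are due to \citet{JCY} and \citet{YL}. Sums of powers of masses and counts of long steps also appear in \citet{JH}. We give a direct argument that covers both the cap $H$ and the heavy end weights.

\paragraph{Step 1: a two-variable inequality.}
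We show that for $x,y>0$ and $U=(x^{1/P}+y^{1/P})^P$,
\begin{equation}\label{eq:twovar}
U-x-y\ge\gamma\,xy/U .
\end{equation}
Let $F(t)=\log(1+t^p)+\log(1+(1-t)^p)$ and $\phi(t)=t+t^{1-p}$. Then $F'(t)=p/\phi(t)-p/\phi(1-t)$ has the sign of $\phi(1-t)-\phi(t)$. This difference vanishes at $1/2$, and it is concave on $(0,1/2]$ because $\phi''$ is decreasing. So once $F'$ is nonnegative, it remains so up to $1/2$. By symmetry,
\[
F(t)\le\max\{F(0),F(1/2)\}=\log2\qquad\text{on }[0,1],
\]
where we used $1+2^{-p}=\sqrt2$. Consequently,
\[
1-t^P-(1-t)^P\ge1-t^p-(1-t)^p\ge\big(t(1-t)\big)^p\ge\gamma\big(t(1-t)\big)^P .
\]
Taking $t=(x/U)^{1/P}$ gives \eqref{eq:twovar}.

\paragraph{Step 2: a bound without the cap.}
We show that, for arbitrary steps and weights,
\begin{equation}\label{eq:uncapped}
W(I)\le\Big(\sum_{t\in I}w_t^{1/P}\Big)^P .
\end{equation}
Choose a partition $I_1,\dots,I_k$ of $I$ that minimizes $\sum_iM(I_i)^{1/P}$, with masses $m_i$ and cut steps $b_i$. For a run $J$ of consecutive pieces, put $U(J)=(\sum_{i\in J}m_i^{1/P})^P$. Let $U_{\rm all}$ be its value on the run of all pieces. Comparison with the partition into singletons shows that $U_{\rm all}$ is at most the right-hand side of \eqref{eq:uncapped}. Merging a run cannot lower the minimized sum, so
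\begin{equation}\label{eq:super}
\sum_{\text{cuts }i\text{ inside }J}b_i\ge U(J)-\sum_{i\in J}m_i .
\end{equation}
In particular, all $b_i$ are positive.

Now remove the cuts one at a time, in nondecreasing order of $b_i$. Removing cut $i$ merges two runs $J_i'$ and $J_i''$ into a run $J_i$. By \eqref{eq:twovar},
\[
b_i^*\coloneqq U(J_i)-U(J_i')-U(J_i'')\ge\gamma\,U(J_i')U(J_i'')/U(J_i).
\]
The product of these inequalities telescopes to $\prod_im_i\prod_i(\gamma/b_i^*)\le U_{\rm all}$. It remains to prove that $\prod_ib_i^*\le\prod_ib_i$.

Fix $u>0$, and consider the runs present once all cuts with $b_i\le u$ have been removed. Within each such run, the sum of the $b_i^*$ telescopes to the right-hand side of \eqref{eq:super}. Hence $\sum_{i:\,b_i\le u}(b_i^*-b_i)\le0$. It follows that
\[
\sum_i\log\frac{b_i^*}{b_i}\le\sum_i\frac{b_i^*-b_i}{b_i}=\int_0^\infty\sum_{i:\,b_i\le u}(b_i^*-b_i)\,\frac{\mathrm{d}u}{u^2}\le0,
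\]
which proves \eqref{eq:uncapped}.

If $H\ge n^P$, then $B\ge n^P$, and \eqref{eq:uncapped} gives $W(I)\le a(2B^{1/P}+n)^P\le9aB$. From now on assume $H<n^P$, so that
\begin{equation}\label{eq:HB}
\max\{n,H\}\le nH^{1-1/P}\le B .
\end{equation}

\paragraph{Step 3: reduction to steps for which no cut helps.}
The quantity $1/W(I)$ is positive, and is the maximum of finitely many continuous functions of the steps. We may therefore replace the steps by values in $[0,H]$ that maximize $W(I)$. We claim that then $W(I)=M(I)$.

Identify a partition with its set of cuts, and consider only cuts at positive steps. Adding a cut $t$ splits one piece into two, of masses $m'$ and $m''$ say, and multiplies the cost by
\[
\frac{\gamma\,m'm''}{h_t(m'+m''+h_t)} .
\]
This factor increases with $m'$ and $m''$, so it can only decrease when other cuts are added first. Thus the logarithm of the cost is submodular, and the least-cost sets are closed under intersection. If the empty set were not among them, some cut $t$ would belong to all of them. Decreasing $h_t$ slightly would raise all their costs and keep the other costs above the old minimum. This contradicts the maximality of $W(I)$, and the claim follows.

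\paragraph{Step 4: counting long steps.}
Write $M=M(I)=W(I)$. By \eqref{eq:HB}, we may assume $M\ge H$. For $0<u\le H$, let $N=N(u)$ be the number of steps inside $I$ that exceed $u$. If $N\ge1$, cut at all of them. The two outer pieces have mass at most $M$. The $N-1$ inner pieces, of cardinalities $n_l$, carry only weights equal to $a$. Subdividing the inner pieces according to \eqref{eq:uncapped} gives
\[
M\le M^2\,\frac\gamma u\prod_{l=1}^{N-1}\frac{\gamma a\,n_l^P}{u}.
\]
Take logarithms and apply $\log x\le x-1$ with $x=n_l(\gamma a/u)^{1/P}$. Since $\sum_ln_l\le n$, this yields
\[
N(u)\le n\Big(\frac{\gamma a}u\Big)^{1/P}+1+\frac1P\log\frac{\gamma M}u\le n\Big(\frac{\gamma a}u\Big)^{1/P}+2\sqrt{\frac{\gamma M}u},
\]
which also holds when $N=0$. Integrating and using \eqref{eq:HB}, we arrive at
\[
M=\sum_{t\in I}w_t+\int_0^HN(u)\,\mathrm{d}u\le3aB+\frac{(\gamma a)^{1/P}}{1-1/P}B+4\sqrt{\gamma MB}.
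\]
Finally, $4\sqrt{\gamma MB}\le M/2+8\gamma B$. Hence $M\le C_1B$, with $C_1$ depending only on $a$ and $P$.\qed

\section{Proof of Lemma~\ref{lem:block}}\label{app:block}

\paragraph{The end of the block.}
Write $\g=\nabla f(\y)$, $\g'=\nabla f(\y')$, $A=\rho^j-1>0$ and $\bm d=\y^+-\y'$. The unit step moves $\y$ to $\y^+$, so Lemma~\ref{lem:silver} with $\x=\y^+$ gives
\[
2A\big(f(\y)-f(\y')\big)\ge A\|\g\|^2+A(A+1)\|\g'\|^2+\|\bm d\|^2 .
\]
This implies the second inequality in \eqref{eq:block-end}. By convexity, $f(\y)-f(\y')\le\langle\g,\bm d\rangle+\|\g\|^2$. Therefore
\[
A(A+1)\|\g'\|^2\le A\|\g\|^2+2A\langle\g,\bm d\rangle-\|\bm d\|^2\le A(A+1)\|\g\|^2,
\]
which is the first inequality.

\paragraph{Intermediate iterates.}
Fix any reference point $\bm w$, and put $G=\|\nabla f(\bm w)\|$ and $\bm w^+=\bm w-\nabla f(\bm w)$. For $i\ge0$, let $A=\rho^i-1$ and $\beta=1+\rho^{i-1}$. Suppose that $\sbar_i$ moves $\x$ to $\x'$, and let $\g'=\nabla f(\x')$ and $\x''=\x'-\beta\g'$. We claim that
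\begin{equation}\label{eq:segment}
\|\x''-\bm w^+\|\le\|\x-\bm w^+\|+4\rho^iG .
\end{equation}
Set $\bm e=\x'-\bm w^+$ and $\Gamma=f(\x')-\frac12\|\g'\|^2-f(\bm w)+\frac12G^2$. Applying \eqref{eq:interp} in both directions gives
\[
\langle\nabla f(\bm w),\bm e-\g'\rangle\le\Gamma\le\langle\g',\bm e-\g'\rangle .
\]
Lemma~\ref{lem:silver} and the upper bound on $\Gamma$ give, respectively,
\begin{align*}
\|\bm e\|^2+2A\Gamma+(A^2+2A)\|\g'\|^2&\le\|\x-\bm w^+\|^2,\\
\|\x''-\bm w^+\|^2&\le\|\bm e\|^2-2\beta\Gamma+(\beta^2-2\beta)\|\g'\|^2 .
\end{align*}
Add these, and use $(A+1)^2=\rho^2(\beta-1)^2\ge2(\beta-1)^2$ and $A+\beta=\sqrt2\rho^i$. The result is
\[
Z^2\coloneqq\|\x''-\bm w^+\|^2+(\beta-1)^2\|\g'\|^2\le\|\x-\bm w^+\|^2-2\sqrt2\rho^i\,\Gamma .
\]
Since $\bm e-\g'=(\x''-\bm w^+)+(\beta-1)\g'$, the lower bound on $\Gamma$ gives $-\Gamma\le\sqrt2GZ$. Thus $Z^2\le\|\x-\bm w^+\|^2+4\rho^iGZ$, which implies \eqref{eq:segment}.

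By induction on $j$, every prefix of $\sbar_j$ is a concatenation of sequences $[\sbar_i,1+\rho^{i-1}]$ with distinct $i<j$. Since $4\sum_{i<j}\rho^i\le3\rho^j$, every iterate $\bm z$ after the unit step satisfies
\[
\|\bm z-\bm w^+\|\le\|\y^+-\bm w^+\|+3\rho^jG .
\]
The choice $\bm w=\x^*$ gives $\|\bm z-\x^*\|\le\|\y^+-\x^*\|\le\|\y-\x^*\|$. The choice $\bm w=\y$ gives $\|\bm z-\y\|\le4\rho^j\|\nabla f(\y)\|$, and smoothness then yields
\[
f(\bm z)-f(\y)\le(4\rho^j+8\rho^{2j})\|\nabla f(\y)\|^2\le12\rho^{2j}\|\nabla f(\y)\|^2 .
\]
This proves \eqref{eq:block-mid}.\qed

\end{document}
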